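# How Many Agents Must Take a Step? FROST with Harmonic Step-sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study FROST, a gradient-tracking method with row-stochastic weights that is known to converge linearly even if a single agent has a nonzero step-size. We ask how many agents must be active in this sense for the method to keep its full speed. We show that step-sizes proportional to the harmonic measure of the active set give a rate governed by the time that a random walk needs to hit this set. For symmetric weights with spectral gap $\gamma$ and condition number $\kappa$, a hitting time of $1/(\gamma\sqrt\kappa)$ suffices to match the order of the best identical step-size. On a ring of any length, this takes $O(\kappa^{1/4})$ active agents. On a large torus of dimension $d\ge2$ with $n$ agents, $\Theta(\sqrt\kappa\,n^{1-2/d})$ active agents are necessary and sufficient. We also give a bound for every strongly-connected directed graph. On the directed ring, one active agent matches the best identical step-size up to a constant factor.

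## I. Introduction

We consider $n$ agents that cooperate over a network to solve
$$
\min_{\mathbf x\in\mathbb R^p}F(\mathbf x)\triangleq\frac1n\sum_{i=1}^nf_i(\mathbf x),
$$
where agent $i$ has access only to $f_i$. Gradient tracking [2]–[4] solves this problem at a linear rate, and [5] adapts it to directed graphs on which only row-stochastic weights are available. FROST, due to Xin, Xi, and Khan [1], further lets each agent have its own step-size. A distinctive conclusion of [1] is that linear convergence survives when all but one of the step-sizes vanish.

We call an agent *active* if its step-size is positive, and *idle* otherwise. An idle agent still evaluates its gradient and communicates, but it has no step-size to tune, and its estimate moves only by averaging. The analysis in [1] leaves open what idleness costs. On a torus with spectral gap $\gamma$, condition number $\kappa$, and $m$ active agents, it certifies at best order $n^2\kappa^2/(m\gamma^2)$ iterations per constant-factor reduction of the error. The best identical step-size needs $\Theta(\kappa+\sqrt\kappa/\gamma)$.

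In this paper, we ask *how many agents must be active, and with which step-sizes, for FROST to run at full speed*. Let $S$ be the active set and let $H_S$ be the largest expected time for a random walk on the network to reach $S$. We make the step-size of each active agent, weighted by its Perron entry, proportional to the probability that the walk enters $S$ at that agent. With self-weights of at least $1/2$, the iteration count is then
$$
O\big(\kappa(1+H_S)+\sqrt\kappa/\gamma\big)\ \text{ for reversible weights},\qquad O\big(\kappa\gamma^{-3/2}(1+\gamma H_S)\big)\ \text{ in general}.
$$
We construct small sets with small hitting time and prove a lower bound that covers all step-size vectors. For a $d$-dimensional torus and $2\le\kappa\le\gamma^{-2}$, the number of active agents that matches the best identical step-size, up to a constant factor, is as follows.

| Network | Sufficient | Necessary |
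|---|---|---|
| Ring | $O(\kappa^{1/4})$ | not determined |
| Torus, $d=2$ | $O(\sqrt\kappa)$ | $\Omega(\sqrt\kappa)$ |
| Torus, $d\ge3$ | $O(\sqrt\kappa\,n^{1-2/d})$ | $\Omega(\sqrt\kappa\,n^{1-2/d})$ |

The first two counts do not depend on $n$. The way in which the step-sizes are distributed also matters: equal step-sizes on the same active set can be slower by a factor of order $1/\gamma$.

**Notation:** For a primitive row-stochastic matrix $A$, let $\boldsymbol\pi$ be its left Perron vector, with $\boldsymbol\pi^\top\mathbf 1=1$. Inner products, norms, and adjoints of network vectors and matrices refer to $\langle\boldsymbol\phi,\boldsymbol\psi\rangle=\sum_i\pi_i\phi_i\overline{\psi_i}$. Thus $J=\mathbf 1\boldsymbol\pi^\top$ is an orthogonal projection. When the entries lie in $\mathbb R^p$, matrices act on each coordinate and inner products are summed over the coordinates. We write $\operatorname{Re}X=(X+X^*)/2$.

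Section II formulates the problem and Section III reviews related work. Section IV introduces the step-sizes, which Section V analyzes. Section VI gives lower bounds and examples, and Section VII concludes.

## II. Problem Formulation

Let $n\ge2$, and let $A=\{a_{ij}\}$ be row-stochastic, with $a_{ij}>0$ exactly when agent $i$ receives from agent $j$. The following assumptions hold throughout.

**Assumption 1.** The graph is strongly-connected and $a_{ii}\ge1/2$ for all $i$.

**Assumption 2.** Each $f_i$ is $\mu$-strongly-convex and has an $l$-Lipschitz gradient.

Each agent can enforce the condition on $a_{ii}$ by itself. Given step-sizes $\alpha_i\ge0$, not all zero, FROST performs the updates
$$
\begin{aligned}
\mathbf y^i_{k+1}&=\sum_ja_{ij}\mathbf y^j_k,\qquad\quad
\mathbf x^i_{k+1}=\sum_ja_{ij}\mathbf x^j_k-\alpha_i\mathbf z^i_k,\\
\mathbf z^i_{k+1}&=\sum_ja_{ij}\mathbf z^j_k+\frac{\nabla f_i(\mathbf x^i_{k+1})}{[\mathbf y^i_{k+1}]_i}-\frac{\nabla f_i(\mathbf x^i_k)}{[\mathbf y^i_k]_i},
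\end{aligned}\tag{1}
$$
from $\mathbf y_0^i=\mathbf e_i$ and $\mathbf z_0^i=\nabla f_i(\mathbf x_0^i)$. Hence $[\mathbf y_k^i]_i=[A^k]_{ii}$, and the updates preserve the identity
$$
\sum_i\pi_i\mathbf z_k^i=\sum_i\pi_i\nabla f_i(\mathbf x_k^i)/[A^k]_{ii}.\tag{2}
$$

Let $\mathbf x^*$ minimize $F$. The worst-case convergence factor is
$$
q(\boldsymbol\alpha)=\sup\ \limsup_{k\to\infty}\big(\|\mathbf x_k-\mathbf 1\otimes\mathbf x^*\|+\|\mathbf z_k\|\big)^{1/k}.
$$
The supremum is over all objectives satisfying Assumption 2 and all runs started at any time from a state satisfying (2). This includes the standard initialization. We measure speed by
$$
N(\boldsymbol\alpha)=1/(1-q(\boldsymbol\alpha)),
$$
with $N=\infty$ if $q\ge1$. All of our upper and lower bounds concern this asymptotic quantity.

We use the following network parameters. The matrix $W=\{w_{ij}\}=(A+A^*)/2$ is row-stochastic and satisfies $\pi_iw_{ij}=\pi_jw_{ji}$. Put
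$$
L=I-W,\qquad\mathcal E(\boldsymbol\phi)=\langle L\boldsymbol\phi,\boldsymbol\phi\rangle=\tfrac12\sum_{i,j}\pi_iw_{ij}|\phi_i-\phi_j|^2 .
$$
The eigenvalues of $L$ lie in $[0,1]$, and $\gamma$ is the smallest nonzero one. The weights are *reversible* if $A=W$, which includes symmetric weights. Finally, let
$$
\hat l=l/\min_i\pi_i,\qquad\hat\mu=\mu/\max_i\pi_i,\qquad\kappa=\hat l/\hat\mu .
$$
For doubly-stochastic weights, $\kappa=l/\mu$. In general, $\kappa$ includes the imbalance of $\boldsymbol\pi$.

## III. Related Work

### A. Identical step-sizes

Tian, Chai, and Xu [8] determine exact worst-case rates of gradient tracking over classes of undirected graphs. Their proof splits the linear part of the algorithm into eigenmodes of the weight matrix. This splitting fails once the step-sizes differ. Alghunaim, Cai, and Sayed [9] bound the network gain of an adapt-then-combine variant for diagonalizable doubly-stochastic weights. For normal weights satisfying Assumption 1, their bound has the order $\gamma^{-3/2}$ that also appears below. For row-stochastic weights, Liang et al. [10] use several communication rounds per iteration to reduce the dependence on the imbalance of $\boldsymbol\pi$. We do not try to improve that dependence.

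### B. Uncoordinated step-sizes

The conditions in [2], [6] restrict the relative deviation or the ratio of the step-sizes. Those in [1], [7] allow zero step-sizes, but require the largest one to shrink with the spectral gap. Adaptive rules are studied in [11], where the step-sizes converge to a common value, and in [12]. To our knowledge, no earlier result retains the optimal order of the identical-step rate with a vanishing fraction of active agents, or bounds the necessary number of active agents from below.

### C. Sources of the techniques

Lemma 6 is a circle-criterion argument with exponential weights, as in [8], [13]. Lemma 8 adapts Tannenbaum's gain-margin argument [14]. Lemmas 1 and 2 use standard tools of discrete potential theory: balayage, Picone's inequality, and the product rule for a graph Laplacian. Greedy selection by random-walk criteria is familiar from leader selection in consensus [15], and weighted quadrature on graphs is studied in [16]. Our main observation is that a step-size vector acts in (1) as a quadrature rule for $\boldsymbol\pi$, and that its error can be bounded without the spectral gap.

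## IV. FROST with Harmonic Step-sizes

Define
$$
D=\operatorname{diag}\{\boldsymbol\alpha\},\qquad\hat\alpha=\boldsymbol\pi^\top\boldsymbol\alpha,\qquad\theta=\hat\alpha\hat l .
$$
The weighted average of the estimates moves with the mean step-size $\hat\alpha$, so we would like $D$ to behave as $\hat\alpha I$. A sparse $D$ is far from $\hat\alpha I$ in norm. However, (1) mixes both before and after applying $D$, so a much weaker notion of closeness suffices.

The vector $\mathbf 1-\boldsymbol\alpha/\hat\alpha$ is orthogonal to $\mathbf 1$. There is therefore a unique *potential* $\mathbf u$ with
$$
L\mathbf u=\mathbf 1-\boldsymbol\alpha/\hat\alpha,\qquad\min_iu_i=0.\tag{3}
$$
We measure the heterogeneity of the step-sizes by
$$
H(\boldsymbol\alpha)=\max_iu_i .
$$
This quantity is invariant under scaling of $\boldsymbol\alpha$ and vanishes for identical step-sizes.

Now consider the random walk with transition matrix $W$. For a nonempty set $S$, let $\tau_S\ge0$ be the first time at which the walk is in $S$, and put
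$$
u_i^S=\mathbb E_i\tau_S,\qquad H_S=\max_iu_i^S .
$$
The *harmonic measure* $\nu_i^S$ is the probability that the walk, started from $\boldsymbol\pi$, is at $i$ at time $\tau_S$. The *harmonic step-sizes* on $S$ are
$$
\alpha_i=\hat\alpha\,\nu_i^S/\pi_i .\tag{4}
$$
In effect, every idle agent hands its share of the mean step-size to the active agent at which its walk stops.

Two more parameters will bound the size of $S$. Let $T=\max_{i,j}(\mathbb E_i\tau_{\{j\}}+\mathbb E_j\tau_{\{i\}})$ be the largest commute time, and let $\omega$ be the smallest nonzero value of $\pi_iw_{ij}$ with $i\ne j$.

## V. Convergence Analysis

For a complex variable $\zeta$, we write $s=\zeta-1$ and
$$
R=(\zeta I-A)^{-1}=J/s+G .
$$
Here $G=G(\zeta)$ inverts $\zeta I-A$ on $\mathbf 1^\perp$ and vanishes on $\mathbf 1$. Since $JDJ=\hat\alpha J$, we have
$$
\Phi\triangleq sRDR=\frac{\hat\alpha}{s}J+\Psi,\qquad\Psi\triangleq JDG+GDJ+sGDG.\tag{5}
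$$
We will see that $-\Phi$ is the transfer function from the scaled gradients to the estimates.

### A. Auxiliary relations

The first lemma identifies the potential of the harmonic step-sizes.

**Lemma 1.** *The step-sizes (4) have potential $\mathbf u^S$. Hence $H(\boldsymbol\alpha)=H_S$.*

*Proof.* For $i\notin S$, conditioning on the first step gives $[L\mathbf u^S]_i=1$. For $i\in S$, let $\phi_j$ be the probability that the walk from $j$ is at $i$ at time $\tau_S$. Then $L\boldsymbol\phi$ vanishes outside $S$ and $\mathbf u^S$ vanishes on $S$. Therefore
$$
0=\langle\mathbf u^S,L\boldsymbol\phi\rangle=\langle L\mathbf u^S,\boldsymbol\phi\rangle=(\nu_i^S-\pi_i)+\pi_i[L\mathbf u^S]_i ,
$$
which is (3). ∎

The next lemma is the only place where the analysis uses $H=H(\boldsymbol\alpha)$.

**Lemma 2.** *For all $\boldsymbol\phi,\boldsymbol\psi\in\mathbb C^n$,*
$$
\langle D\boldsymbol\phi,\boldsymbol\phi\rangle\le2\hat\alpha\big(\|\boldsymbol\phi\|^2+H\mathcal E(\boldsymbol\phi)\big),\tag{6}
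$$
$$
|\langle(D-\hat\alpha I)\boldsymbol\phi,\boldsymbol\psi\rangle|\le\hat\alpha H\big(\|\boldsymbol\phi\|\|L\boldsymbol\psi\|+\|\boldsymbol\psi\|\|L\boldsymbol\phi\|\big).\tag{7}
$$

*Proof.* Both claims are immediate if $H=0$. Otherwise let $v_i=2H-u_i\in[H,2H]$, so that $L\mathbf v=\boldsymbol\alpha/\hat\alpha-\mathbf 1$. The arithmetic–geometric mean inequality gives
$$
(v_i-v_j)\big(|\phi_i|^2/v_i-|\phi_j|^2/v_j\big)\le|\phi_i-\phi_j|^2 .
$$
Summing with weights $\pi_iw_{ij}/2$ yields
$$
\mathcal E(\boldsymbol\phi)\ge\sum_i\pi_i[L\mathbf v]_i\frac{|\phi_i|^2}{v_i}\ge\frac{\langle D\boldsymbol\phi,\boldsymbol\phi\rangle}{2H\hat\alpha}-\frac{\|\boldsymbol\phi\|^2}{H},
$$
which is (6).

For (7), let $\boldsymbol\phi\overline{\boldsymbol\psi}$ denote the entrywise product. By (3), the self-adjointness of $L$, and $L\mathbf 1=\mathbf 0$,
$$
\langle(D-\hat\alpha I)\boldsymbol\phi,\boldsymbol\psi\rangle=-\hat\alpha\sum_i\pi_i(u_i-H/2)\,[L(\boldsymbol\phi\overline{\boldsymbol\psi})]_i .
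$$
Moreover,
$$
[L(\boldsymbol\phi\overline{\boldsymbol\psi})]_i=\phi_i[L\overline{\boldsymbol\psi}]_i+\overline{\psi_i}[L\boldsymbol\phi]_i-\sum_jw_{ij}(\phi_i-\phi_j)\overline{(\psi_i-\psi_j)} .
$$
Let $\beta=\|\boldsymbol\phi\|\|L\boldsymbol\psi\|+\|\boldsymbol\psi\|\|L\boldsymbol\phi\|$. By Cauchy–Schwarz and $\mathcal E(\boldsymbol\phi)\le\|\boldsymbol\phi\|\|L\boldsymbol\phi\|$,
$$
\sum_i\pi_i\big|[L(\boldsymbol\phi\overline{\boldsymbol\psi})]_i\big|\le\beta+2\sqrt{\mathcal E(\boldsymbol\phi)\mathcal E(\boldsymbol\psi)}\le2\beta .
$$
Since $|u_i-H/2|\le H/2$, (7) follows. ∎

We next bound the resolvent, without assuming reversibility.

**Lemma 3.** *We have $\|A-J\|\le\sqrt{1-\gamma}$. If $|\zeta|\ge1-\gamma/4$, then*
$$
\|G\|\le4/\gamma,\qquad\|sG\|\le5/\sqrt\gamma,\qquad\mathcal E(G\mathbf b)\le4\|G\|\|\mathbf b\|^2\quad\text{for all }\mathbf b.
$$
*The same bounds hold for $G^*$.*

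*Proof.* The matrix $2A-I$ is row-stochastic and preserves $\boldsymbol\pi$, so it has norm one by Jensen's inequality. Expanding $\|(2A-I)\mathbf v\|^2\le\|\mathbf v\|^2$ gives $\|(I-A)\mathbf v\|^2\le\mathcal E(\mathbf v)$. Hence $\|A\mathbf v\|^2\le\|\mathbf v\|^2-\mathcal E(\mathbf v)$, which proves the first claim.

Let $\mathbf v\perp\mathbf 1$ be a unit vector and let $\mathbf b=(\zeta I-A)\mathbf v$. Since $\mathcal E(\mathbf v)\ge\gamma$,
$$
\|\mathbf b\|\ge|\zeta|-1+\mathcal E(\mathbf v)/2\ge\mathcal E(\mathbf v)/4\ge\gamma/4 .
$$
Also, $s\mathbf v=\mathbf b-(I-A)\mathbf v$ gives
$$
|s|\le\|\mathbf b\|+\mathcal E(\mathbf v)/\sqrt\gamma\le5\|\mathbf b\|/\sqrt\gamma .
$$
The three bounds follow by homogeneity. For $G^*$, apply the same argument to $A^*$ and $\bar\zeta$. ∎

The last auxiliary result produces small sets with small hitting time.

**Lemma 4.** *For every $\eta>0$, there is a nonempty set $S$ with $H_S\le\eta$ and*
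$$
|S|\le1+\min\Big\{\frac{4T}{\eta},\ \frac{20}{\omega\sqrt\eta}\Big\}.
$$

*Proof.* Start with any one agent. While $H_S>\eta$, add to $S$ an agent $j$ with $u_j^S=H_S$.

Consider one such step, and let $\phi_i=\mathbb P_i(\tau_{\{j\}}<\tau_S)$. The strong Markov property gives $\mathbf u^{S\cup\{j\}}=\mathbf u^S-H_S\boldsymbol\phi$. Thus $\boldsymbol\pi^\top\mathbf u^S$ decreases by $H_S\,\boldsymbol\pi^\top\boldsymbol\phi$. Since $\boldsymbol\phi$ vanishes on $S$ and $L\boldsymbol\phi$ vanishes outside $S\cup\{j\}$,
$$
\boldsymbol\pi^\top\boldsymbol\phi=\langle L\mathbf u^S,\boldsymbol\phi\rangle=\langle\mathbf u^S,L\boldsymbol\phi\rangle=H_S\,\mathcal E(\boldsymbol\phi).\tag{8}
$$

We bound the decrease in two ways. First, a function that takes both values $0$ and $1$ has energy at least $1/T$, by the Dirichlet principle and the commute-time identity [17]. By (8), the decrease is at least $H_S^2/T$.

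Second, let $b$ be the number of agents with $\phi_i>1/2$. Since $\pi_i\ge\omega$, we have $\boldsymbol\pi^\top\boldsymbol\phi\ge b\omega/2$. In the graph of $W$, a path of at most $b$ edges joins $j$ to an agent with $\phi_i\le1/2$. Cauchy–Schwarz along this path gives $\mathcal E(\boldsymbol\phi)\ge\omega/(4b)$. By (8), $(\boldsymbol\pi^\top\boldsymbol\phi)^2\ge H_S\omega^2/8$, so the decrease is at least $\omega H_S^{3/2}/\sqrt8$.

At the first step with $H_S\in(t,2t]$, we have $\boldsymbol\pi^\top\mathbf u^S\le2t$. The number of such steps is therefore at most $\min\{2T/t,\ 2\sqrt8/(\omega\sqrt t)\}$. Summing over $t=\eta,2\eta,4\eta,\dots$ completes the proof. ∎

### B. Contraction relationship

We first estimate the remainder $\Psi$ in (5). In the reversible case, $\Psi$ may have a large norm, but only a one-sided bound is needed.

**Lemma 5.** *Let $0<r\le\gamma/4$ and $|\zeta|^2=1-r$.*

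*(a) $\|\Psi\|\le52\,\hat\alpha(1+\gamma H)\gamma^{-3/2}$.*

*(b) If the weights are reversible, then*
$$
\|J\Psi\|\le7\hat\alpha H,\qquad\operatorname{Re}\Psi\succeq-\hat\alpha\big(20+7H+2r/\gamma^2\big)I .
$$

*Proof.* (a) By (6) and Lemma 3, both $\|D^{1/2}G\|^2$ and $\|D^{1/2}G^*\|^2$ are at most $8\hat\alpha\|G\|(1+\gamma H)/\gamma$. Also $\|JD^{1/2}\|^2=\hat\alpha$. Each of the first two terms of $\Psi$ thus has norm at most $6\hat\alpha(1+\gamma H)/\gamma$. The third has norm at most $40\hat\alpha(1+\gamma H)\gamma^{-3/2}$.

(b) Here $R=(sI+L)^{-1}$ and
$$
\Psi=\hat\alpha sG^2+\Delta,\qquad\Delta=sR(D-\hat\alpha I)R .
$$
For each eigenvalue $\lambda\in[\gamma,1]$ of $L$, we have $|s+\lambda|\ge|\zeta|-(1-\lambda)\ge3\lambda/4$. Hence
$$
\lambda\le\tfrac43|s+\lambda|,\qquad|s|\le\tfrac73|s+\lambda|.\tag{9}
$$
These inequalities also hold for $\lambda=0$, so $\|LR\|\le4/3$ and $\|sR\|\le7/3$, and likewise for $R^*$. Applying (7) to $\boldsymbol\phi=R\mathbf b$ and $\boldsymbol\psi=R^*\mathbf b'$, for unit vectors $\mathbf b,\mathbf b'$, gives
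$$
\|\Delta\|\le2\cdot\tfrac43\cdot\tfrac73\,\hat\alpha H\le7\hat\alpha H .
$$
Note that $\gamma$ does not appear in this bound. Since $J\Psi=J\Delta$, the first claim follows.

For the second claim, use $2\operatorname{Re}s=-r-|s|^2$, $r\le4\lambda$, and (9):
$$
\operatorname{Re}\frac{s}{(s+\lambda)^2}
=\frac{2\lambda|s|^2+(|s|^2+\lambda^2)\operatorname{Re}s}{|s+\lambda|^4}
\ge-\frac{r\lambda^2+|s|^2(|s|^2+\lambda^2)}{2|s+\lambda|^4}
\ge-\frac{2r}{\gamma^2}-20 .
$$
The matrix $sG^2$ is normal, so this bounds $\operatorname{Re}(sG^2)$ from below. ∎

We now turn these estimates into a rate for the nonlinear, time-varying iteration (1).

**Lemma 6.** *Let $r=\theta/(3\kappa)=\hat\alpha\hat\mu/3$. Suppose that $\theta\le1/10$ and $r\le\gamma/4$, and that on the circle $|\zeta|^2=1-r$,*
$$
\operatorname{Re}\Psi\succeq-\frac1{4\hat l}I,\qquad\|J\Psi\|\le\frac1{4\hat l}.\tag{10}
$$
*Then $N(\boldsymbol\alpha)\le6\kappa/\theta$.*

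*Proof.* Translate so that $\mathbf x^*=\mathbf 0$, and define
$$
\mathbf g_k^i=\frac{\nabla f_i(\mathbf x_k^i)}{[A^k]_{ii}}-\frac{\nabla f_i(\mathbf 0)}{\pi_i},\qquad
\tilde{\mathbf g}_k^i=\frac{\nabla f_i(\mathbf x_k^i)-\nabla f_i(\mathbf 0)}{[A^k]_{ii}} .
$$
Then $\mathbf z_{k+1}=A\mathbf z_k+\mathbf g_{k+1}-\mathbf g_k$. By (2) and $\sum_i\nabla f_i(\mathbf 0)=\mathbf 0$, we have $J\mathbf z_k=J\mathbf g_k$. By Lemma 3, both $[A^k]_{ii}-\pi_i$ and $\mathbf g_k-\tilde{\mathbf g}_k$ are $O((1-\gamma)^{k/2})$. Discard finitely many iterations so that every remaining divisor lies in $[\frac45\pi_i,\frac54\pi_i]$, and number the remaining iterations from zero.

Let $\rho=\sqrt{1-r}>\sqrt{1-\gamma}$. For sequences, put
$$
\langle\mathbf a,\mathbf b\rangle_K=\sum_{k=0}^K\rho^{-2k}\langle\mathbf a_k,\mathbf b_k\rangle,\qquad V_K=\hat\mu\|\mathbf x\|_K^2+\|\mathbf g\|_K^2/\hat l .
$$
Below, $C$ denotes constants that may depend on the run but not on $K$. We bound $\langle\mathbf g,\mathbf x\rangle_K$ from both sides.

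*Lower bound.* Strong convexity gives $\langle\tilde{\mathbf g}_k,\mathbf x_k\rangle\ge\frac45\hat\mu\|\mathbf x_k\|^2$. Co-coercivity of the gradients gives $\langle\tilde{\mathbf g}_k,\mathbf x_k\rangle\ge\frac45\|\tilde{\mathbf g}_k\|^2/\hat l$. Averaging the two and using $\|\mathbf g-\tilde{\mathbf g}\|_K\le C$, we get
$$
\langle\mathbf g,\mathbf x\rangle_K\ge\tfrac25V_K-C(1+\sqrt{V_K}).\tag{11}
$$

*Upper bound.* Write $\mathbf x(\zeta)=\sum_k\mathbf x_k\zeta^{-k}$ as a formal series, and similarly for the other sequences. The updates and $J(\mathbf z_0-\mathbf g_0)=\mathbf 0$ give
$$
\begin{aligned}
\mathbf z(\zeta)&=(J+sG)\,\mathbf g(\zeta)+\zeta G(\mathbf z_0-\mathbf g_0),\\
\mathbf x(\zeta)&=-\Phi\,\mathbf g(\zeta)+\zeta R\big(\mathbf x_0-DG(\mathbf z_0-\mathbf g_0)\big).
\end{aligned}\tag{12}
$$
The last term is a proper rational function. It has at most a simple pole at $\zeta=1$, with residue in the range of $J$, and its other poles lie in $|\zeta|\le\sqrt{1-\gamma}$. By (5),
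$$
\mathbf x_k=\mathbf c_k-(\Psi*\mathbf g)_k+\mathbf d_k,\qquad\mathbf c_{k+1}=\mathbf c_k-\hat\alpha J\mathbf g_k.\tag{13}
$$
Here $J\mathbf c_k=\mathbf c_k$, $\|\mathbf d\|_K\le C$, and $\Psi*\mathbf g$ is the causal convolution with transfer function $\Psi$.

Truncating $\mathbf g$ after time $K$ does not affect this convolution up to time $K$. Since $\Psi$ is holomorphic on $|\zeta|\ge\rho$, Parseval's identity and (10) give
$$
-\langle\mathbf g,\Psi*\mathbf g\rangle_K\le\frac{\|\mathbf g\|_K^2}{4\hat l},\qquad
\|\mathbf c\|_K\le\|\mathbf x\|_K+\frac{\|\mathbf g\|_K}{4\hat l}+C .
$$
The second inequality comes from applying $J$ to (13). Next, we sum the identity $2\hat\alpha\langle\mathbf g_k,\mathbf c_k\rangle=\|\mathbf c_k\|^2-\|\mathbf c_{k+1}\|^2+\hat\alpha^2\|J\mathbf g_k\|^2$ with weights $\rho^{-2k}$:
$$
\langle\mathbf g,\mathbf c\rangle_K\le C+\frac r{2\hat\alpha}\|\mathbf c\|_K^2+\frac{\hat\alpha}2\|\mathbf g\|_K^2\le C+\frac{\hat\mu}6\|\mathbf c\|_K^2+\frac{\|\mathbf g\|_K^2}{20\hat l}.
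$$
Combining these estimates with (13) and $\hat\mu\le\hat l$ yields
$$
\langle\mathbf g,\mathbf x\rangle_K\le\frac{\hat\mu}3\|\mathbf x\|_K^2+\Big(\frac1{48}+\frac1{20}+\frac14\Big)\frac{\|\mathbf g\|_K^2}{\hat l}+C(1+\sqrt{V_K})\le\tfrac13V_K+C(1+\sqrt{V_K}).
$$

Together with (11), this shows that $V_K$ is bounded. By (12), $\|\mathbf z\|_K$ is bounded too. Hence $q\le\rho\le1-r/2$. ∎

### C. Main results

Theorem 1 applies to arbitrary step-sizes, and Theorem 2 specializes it to the harmonic ones.

**Theorem 1.** *The bound $N(\boldsymbol\alpha)\le6\kappa/\theta$ holds in each of the following cases.*

*(a) The weights are arbitrary and*
$$
\theta\le\frac{\gamma^{3/2}}{208\,(1+\gamma H(\boldsymbol\alpha))}.
$$

*(b) The weights are reversible and*
$$
\theta\le\min\Big\{\frac1{160\,(1+H(\boldsymbol\alpha))},\ \frac{\gamma\sqrt\kappa}3\Big\}.
$$

*In (b), $H(\boldsymbol\alpha)$ may be replaced by any constant $H$ for which (7) holds.*

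*Proof.* In both cases $\theta\le1/10$ and $r=\theta/(3\kappa)\le\gamma/4$. In case (a), Lemma 5(a) gives $\|\Psi\|\le1/(4\hat l)$. In case (b),
$$
\theta(20+7H)+\frac{2\theta r}{\gamma^2}\le\frac18+\frac2{27}<\frac14,
$$
so Lemma 5(b), whose proof uses $H$ only through (7), gives (10). Lemma 6 completes the proof. ∎

**Theorem 2.** *Let $S$ be nonempty, and use the harmonic step-sizes (4) with the largest $\theta$ allowed by the corresponding case of Theorem 1.*

*(a) For arbitrary weights,*
$$
N\le1248\,\kappa\gamma^{-3/2}(1+\gamma H_S).
$$
*In particular, $N\le2496\,\kappa\gamma^{-3/2}$ for some $S$ with $|S|\le1+\min\{4\gamma T,\ 20\sqrt\gamma/\omega\}$.*

*(b) For reversible weights,*
$$
N\le\max\big\{960\,\kappa(1+H_S),\ 18\sqrt\kappa/\gamma\big\}.
$$
*In particular, $N\le960(\kappa+\sqrt\kappa/\gamma)$ for some $S$ with*
$$
|S|\le1+\min\big\{4\sqrt\kappa\,\gamma T,\ 20\,\kappa^{1/4}\sqrt\gamma/\omega\big\}.\tag{14}
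$$

*Proof.* Combine Theorem 1 with Lemma 1. Then apply Lemma 4 with $\eta=1/\gamma$ in (a) and $\eta=1/(\gamma\sqrt\kappa)$ in (b). ∎

For example, take any connected undirected graph of maximum degree $d_{\max}$, with weight $1/(2d_{\max})$ on every edge. Then $\omega=1/(2d_{\max}n)$. By (14), one agent together with a fraction $O(d_{\max}\kappa^{1/4}\sqrt\gamma)$ of the others suffices. This fraction is smallest on poorly connected networks.

**Remark (computing the harmonic measure).** For reversible weights, the $\mathbf y$-update in (1) can be used beforehand to compute (4). Let the active agents hold $\mathbf y^i=\mathbf e_i$ for $t$ rounds and then update as usual. For $i\in S$, the entry $[\mathbf y_k^i]_i$ converges to the probability that the walk from $\boldsymbol\pi$ enters $S$ at $i$ by time $t$.

Let $\boldsymbol\nu'$ be the normalization of these limits. Then $\boldsymbol\nu^S=(1-\varepsilon)\boldsymbol\nu'+\varepsilon\boldsymbol\nu''$ for a probability vector $\boldsymbol\nu''$, where $\varepsilon=\mathbb P_{\boldsymbol\pi}(\tau_S>t)$. Up to an additive constant, the potential is affine in the probability vector $\{\pi_i\alpha_i/\hat\alpha\}$. Lemma 1, applied to singletons, therefore shows that $H(\boldsymbol\alpha)\le T$ for every $\boldsymbol\alpha$. Since $\boldsymbol\nu'=\boldsymbol\nu^S+\varepsilon(\boldsymbol\nu'-\boldsymbol\nu'')$, using $\boldsymbol\nu'$ in (4) gives $H\le H_S+2\varepsilon T$. By Markov's inequality, $\varepsilon$ at least halves every $\lceil2H_S\rceil$ rounds, so $t=O(H_S\log T)$ gives $H\le H_S+1$. Choosing the common scale $\hat\alpha$ still requires bounds on the parameters in Theorem 1.

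## VI. Lower Bounds and Examples

### A. Quadratic objectives

For $\mathbf h\in[\mu,l]^n$, let $\Lambda=\operatorname{diag}\{h_i/\pi_i\}$ and
$$
M_{\mathbf h}=\begin{bmatrix}A-D\Lambda&-D\\(A-I)\Lambda&A\end{bmatrix}.
$$
In $\zeta I-M_{\mathbf h}$, subtract the second block column times $\Lambda$ from the first, and take a Schur complement. This gives
$$
P_{\mathbf h}(\zeta)\triangleq\det(\zeta I-M_{\mathbf h})=\det(\zeta I-A)^2\det(I+\Phi\Lambda).\tag{15}
$$

**Lemma 7.** *Every root $\zeta\ne1$ of $P_{\mathbf h}$ satisfies $|\zeta|\le q(\boldsymbol\alpha)$.*

*Proof.* Take $f_i(x)=h_ix^2/2$ and $\Lambda_k=\operatorname{diag}\{h_i/[A^k]_{ii}\}$. The pair $(\mathbf x_k,\mathbf v_k)$, with $\mathbf v_k=\mathbf z_k-\Lambda_k\mathbf x_k$, evolves by the matrix $M_{\mathbf h}$ with $\Lambda_k$ in place of $\Lambda$. Condition (2) describes the invariant subspace $\boldsymbol\pi^\top\mathbf v=0$. Since $(\mathbf 0^\top,\boldsymbol\pi^\top)$ is a left eigenvector for the eigenvalue $1$, $\zeta$ is an eigenvalue of $M_{\mathbf h}$ on this subspace.

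Assume $\zeta\ne0$, and choose $0<\rho<|\zeta|$ different from the modulus of every eigenvalue. Split the subspace into its spectral parts outside and inside the circle of radius $\rho$. In suitable norms, $M_{\mathbf h}$ multiplies lengths by strictly more than $\rho$ on the outer part and by strictly less than $\rho$ on the inner part.

Consider the cone on which the outer component is at least as long as the inner one. Since $\Lambda_k\to\Lambda$, for all large $k$ the iteration preserves this cone and multiplies the length of the outer component by at least $\rho$. A run started in the cone at a large time gives $q\ge\rho$. Now let $\rho\uparrow|\zeta|$. ∎

The next lemma shows that a few agents cannot compensate for the others with arbitrarily long steps. It holds for directed graphs as well.

**Lemma 8.** *If $q(\boldsymbol\alpha)<1$, then $\alpha_i(l-\mu)\le4\pi_i$ for every $i$.*

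*Proof.* Fix $h_j=\mu$ for $j\ne i$. Only one column of $M_{\mathbf h}$ depends on $h_i$, so $P_{\mathbf h}$ is affine in $h_i$. Let $P_\mu$ and $P_l$ be its values at the two endpoints. By Lemma 7, no convex combination of them vanishes in $|\zeta|>1$. Thus $P_l/P_\mu$ omits $(-\infty,0]$ there, and its principal square root has positive real part. Comparing traces gives
$$
\sqrt{P_l/P_\mu}=1+\frac{\alpha_i(l-\mu)}{2\pi_i}\zeta^{-1}+O(\zeta^{-2}).
$$
Carathéodory's inequality states that $|c_1|\le2$ whenever $1+c_1w+\cdots$ is holomorphic with positive real part in $|w|<1$. Apply it with $w=1/\zeta$. ∎

We also need the fact that a small mean step-size forces a slow mode, however unevenly the step-sizes are distributed.

**Lemma 9.** *Let $A$ be symmetric and let $\varepsilon=\hat\alpha\hat\mu=\mu\sum_i\alpha_i$. If $\varepsilon\le\gamma/160$, then $N(\boldsymbol\alpha)\ge1/(32\varepsilon)$.*

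*Proof.* Take $\mathbf h=\mu\mathbf 1$, so that $\Lambda=\hat\mu I$. Put
$$
B=(\hat\mu D)^{1/2},\qquad\mathbf b=B\mathbf 1,\qquad Q(s)=B\,G(1+s)^2B .
$$
Then $\|\mathbf b\|^2=\varepsilon$, and
$$
\chi(s)\triangleq s\det(I+\hat\mu\Phi)=s\det\Big(I+\frac{\mathbf b\mathbf b^*}s+sQ(s)\Big)
$$
is holomorphic in $|s|<\gamma$, with $\chi(0)=\varepsilon\neq0$. Wherever $I+sQ(s)$ is invertible,
$$
\chi(s)=\det(I+sQ(s))\,\big(s+\langle(I+sQ(s))^{-1}\mathbf b,\mathbf b\rangle\big).\tag{16}
$$
By (15) and Lemma 7, it suffices to find a zero of $\chi$ with $|s|\le t\triangleq32\varepsilon$. Suppose that there is none.

For $0<\tau\le t$, the number $1$ is then not an eigenvalue of the positive semidefinite matrix $\mathbf b\mathbf b^*/\tau+\tau Q(-\tau)$. The second largest eigenvalue of this matrix tends to zero with $\tau$, so by continuity it stays below $1$. Since $Q(-t)\succeq Q(0)$, the second largest eigenvalue of $tQ(0)$ is below $1$. Consequently, for one of the radii $\rho\in\{t/8,t/2\}$, the matrix $\rho Q(0)$ has no eigenvalue in $(1/2,2)$.

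Let $|s|=\rho\le\gamma/10$, and define
$$
X=BG(1),\qquad Z=I+sXX^*,\qquad E=(I+sG(1))^{-2}-I .
$$
Then $XX^*=Q(0)$, $I+sQ(s)=Z+sXEX^*$, and $\|E\|\le0.9^{-2}-1<1/4$. For $y\ge0$ outside $(1/2,2)$, each of $1/|1-y|$, $y/|1-y|$, and $y/(1-y)^2$ is at most $2$. The singular value decomposition of $X$ therefore shows that each of
$$
\|Z^{-1}\|,\qquad\rho\|X^*Z^{-1}X\|,\qquad\rho\|Z^{-1}X\|\|X^*Z^{-1}\|
$$
is at most $2$. By the Woodbury identity,
$$
(I+sQ(s))^{-1}=Z^{-1}-sZ^{-1}XE\,(I+sX^*Z^{-1}XE)^{-1}X^*Z^{-1}
$$
exists and has norm at most $2+2\cdot\frac14\cdot2=3$.

The inner product in (16) thus has modulus at most $3\varepsilon<\rho$. By Rouché's theorem, $\chi$ has as many zeros in $|s|<\rho$ as $s\det(I+sQ(s))$, and so at least one. This is a contradiction. ∎

### B. Limits on the rate and on the number of active agents

We first record what identical step-sizes can achieve. Part (a) is the usual modal calculation, as in [8].

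**Theorem 3.** *Let all step-sizes be equal.*

*(a) If $A$ is symmetric, then $N\ge\max\{\kappa/2,\sqrt\kappa/\gamma\}$.*

*(b) On the directed ring with $n\ge7$ and $a_{ii}=a_{i,i-1}=1/2$, we have $N\ge\kappa\gamma^{-3/2}/6$.*

*Proof.* Assume $N<\infty$. For constant $\mathbf h$, (15) is the product of $(s+\lambda)^2+ts$ over the eigenvalues $\lambda$ of $I-A$, where $t$ can be any number in $[\theta/\kappa,\theta]$. The factor with $\lambda=0$ has the root $s=-t$. Lemma 7 gives $\theta<2$ and $N\ge\kappa/\theta$.

(a) The factor with $\lambda=\gamma$ and $t=\theta$ has a root $s=-\tau\in(-\gamma,0)$, and $\theta\tau=(\gamma-\tau)^2\le\gamma^2$. Hence $N\ge\theta/\gamma^2$. Multiplying by $N\ge\kappa/\theta$ gives $N^2\ge\kappa/\gamma^2$.

(b) Here $\gamma=\sin^2(\pi/n)$, and one eigenvalue satisfies $1/\lambda=1+\mathrm ic$ with $c=\cot(\pi/n)\ge2$. For $t=\theta$, write the two roots of its factor as $s=-\lambda e^{\pm(a+\mathrm ib)}$. Their sum gives
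$$
2\cosh a\cos b=2+\theta,\qquad2\sinh a\sin b=\theta c .
$$
Both roots must have negative real part, which forces $|\tan b|<1/c$. Eliminating $a$, we find
$$
\theta^2c^2=\tan^2b\,(4\theta+\theta^2+4\sin^2b)\le c^{-2}(4\theta+\theta^2+4c^{-2}).
$$
With $y=\theta c^3$, this implies $y^2\le2y+y^2/16+4$, so $y<4$. Hence $N\ge\kappa c^3/4\ge\kappa\gamma^{-3/2}/6$. ∎

Theorem 2(b) therefore matches the best identical step-size, up to a universal factor, on every network with symmetric weights. On the directed ring, a singleton has $H_S\le n^2/2$ and hence $\gamma H_S<5$. By Theorems 2(a) and 3(b), *one active agent matches the best identical step-size on the directed ring*, again up to a universal factor.

**Theorem 4.** *Let $A$ be symmetric and $\kappa\ge2$. If $\boldsymbol\alpha$ has $m$ nonzero entries, then*
$$
m\ge\frac{\kappa n}{1280}\min\Big\{\gamma,\ \frac1{N(\boldsymbol\alpha)}\Big\}.
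$$

*Proof.* Assume $N<\infty$. Lemma 8 gives $\varepsilon=\mu\sum_i\alpha_i\le8m/(\kappa n)$. Lemma 9 gives $\varepsilon\ge\min\{\gamma/160,\ 1/(32N)\}$. ∎

In particular, consider symmetric weights with $T=O(n)$, such as the lazy walks on regular expanders and on tori of dimension at least three [17]. For $\kappa>1280/\gamma^2$, Lemma 4 and Theorems 2(b) and 4 show that the best $N$ with at most $m$ active agents is $\Theta(\kappa n/m)$, for every $1\le m\le n$.

### C. Rings and tori

**Corollary 1.** *Fix $d\ge1$. Let $A$ be the lazy simple random walk on the $d$-dimensional torus with $n$ agents, whose side is a power of two and at least $4$. Let $2\le\kappa\le\gamma^{-2}$.*

*(a) The best identical step-size has $N=\Theta(\sqrt\kappa\,n^{2/d})$.*

*(b) This order is attained with $O(\kappa^{1/4})$ active agents if $d=1$, and with $O(\sqrt\kappa\,n^{1-2/d})$ active agents if $d\ge2$.*

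*(c) Any step-sizes with $N=O(\sqrt\kappa\,n^{2/d})$ have $\Omega(\sqrt\kappa\,n^{1-2/d})$ active agents.*

*Proof.* Since $\gamma=\Theta(n^{-2/d})$, part (a) follows from Theorem 1(b) with $H=0$ and Theorem 3(a). Part (c) follows from Theorem 4. Part (b) follows from (14) for $d=1$, where $\omega=1/(4n)$, and for $d\ge3$, where $T=O(n)$.

For $d=2$, (14) loses a factor $\log n$, so we verify (7) directly. Let $\delta$ be the power of two with $\delta^2\le1/(\gamma\sqrt\kappa)<4\delta^2$; it is at most the side $\sqrt n$. Give equal step-sizes to the square sublattice of spacing $\delta$, which has $n/\delta^2=O(\sqrt\kappa)$ agents. By Theorem 1(b), it suffices to prove (7) with $H=O(\delta^2)$.

Group the Fourier frequencies into classes modulo $\sqrt n/\delta$. In the Fourier basis, $D/\hat\alpha$ is block diagonal, with an all-ones block for each class. By Cauchy–Schwarz, it suffices to treat $\boldsymbol\phi$ and $\boldsymbol\psi$ supported on one class.

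Order the frequencies in this class by their eigenvalues $\lambda_0\le\lambda_1\le\cdots$ under $L$. The frequencies are $\sqrt n/\delta$ apart, and the eigenvalue at a frequency $\xi$ is comparable to $|\xi|^2/n$, where $|\xi|$ is its distance from zero on the torus. Counting lattice points in a disc gives $\lambda_j\ge cj/\delta^2$ for a universal $c>0$.

Let $p_j$ and $q_j$ be the moduli of the Fourier coefficients of $\boldsymbol\phi$ and $\boldsymbol\psi$. Then
$$
|\langle(D/\hat\alpha-I)\boldsymbol\phi,\boldsymbol\psi\rangle|\le p_0\sum_{j\ge1}q_j+q_0\sum_{j\ge1}p_j+\sum_{j\ge1}p_j\sum_{j\ge1}q_j .
$$
Cauchy–Schwarz gives $\sum_{j\ge1}p_j\le C\delta^2\|L\boldsymbol\phi\|$. Carlson's inequality [18], $(\sum_{j\ge1}p_j)^4\le\pi^2\sum_{j\ge1}p_j^2\sum_{j\ge1}j^2p_j^2$, gives $(\sum_{j\ge1}p_j)^2\le C\delta^2\|\boldsymbol\phi\|\|L\boldsymbol\phi\|$. The same bounds hold for $\boldsymbol\psi$. The first bound handles the first two terms above and the second handles the third, which proves (7) with $H=O(\delta^2)$. ∎

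### D. Equal step-sizes on the active set

Our last example shows that choosing a good set is not enough. Take two cliques of $25$ agents, joined by a perfect matching:
$$
I-A=\tfrac14\,I_2\otimes(I_{25}-J_{25})+\delta\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\otimes I_{25},
$$
where $J_{25}=\mathbf 1\mathbf 1^\top/25$ and $0<\delta\le1/8$. Then $\gamma=2\delta$. Let $S$ consist of the first clique and one agent of the second.

**Proposition 1.** *For all sufficiently small $\delta$ and all $\kappa\ge\gamma^{-2}$, harmonic step-sizes on $S$ achieve $N=O(\kappa)$. Any step-sizes that are equal on $S$ and zero elsewhere have $N\ge\kappa/(416\gamma)$.*

*Proof.* From an idle agent, the walk enters $S$ in one step with probability at least $1/100$. Thus $H_S\le100$, and Theorem 2(b) gives the first claim.

Now let all agents in $S$ use $\alpha_0$, and assume $N<\infty$. Lemma 8 gives $\alpha_0\mu\le8/(50\kappa)\le\delta^2$. Suppose that $\alpha_0l\ge\delta$. We may then take $h_i=\mu$ on the first clique and $h_i=\delta/\alpha_0\in[\mu,l]$ on the second.

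Put $s=\delta\sigma$. As $\delta\to0$,
$$
\delta R\to\frac1{\sigma(\sigma+2)}\begin{bmatrix}\sigma+1&1\\1&\sigma+1\end{bmatrix}\otimes J_{25},\qquad\frac{\alpha_0\Lambda}{\delta}\to\begin{bmatrix}0&0\\0&50\end{bmatrix}\otimes I_{25}.
$$
The convergence is locally uniform in $\operatorname{Re}\sigma>0$ and uniform in $\alpha_0$ and $\kappa$. Hence
$$
\det(I+\Phi\Lambda)\to1+\frac{50+2(\sigma+1)^2}{\sigma(\sigma+2)^2}=\frac{\sigma^3+6\sigma^2+8\sigma+52}{\sigma(\sigma+2)^2}.
$$
Since $6\cdot8<52$, the Routh–Hurwitz criterion shows that the numerator has a root with positive real part. For small $\delta$, Rouché's theorem then gives a root of $P_{\mathbf h}$ with $|\zeta|>1$, contradicting Lemma 7.

Therefore $\alpha_0l<\delta$ and $\varepsilon=26\alpha_0\mu<13\gamma/\kappa$. For small $\delta$ this is below $\gamma/160$, and Lemma 9 completes the proof. ∎

In this example, the equal step-sizes on $S$ have $H(\boldsymbol\alpha)\le T=O(1/\gamma)$, and $N<\infty$ requires $\theta=26\alpha_0l<13\gamma$. The order $1/H(\boldsymbol\alpha)$ in Theorem 1(b) therefore cannot be improved in general.

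## VII. Conclusions

In this paper, we quantify the cost of the zero step-sizes that FROST permits. With harmonic step-sizes, the cost is controlled by the hitting time of the active set. On poorly connected networks with symmetric weights, a small fraction of the agents can thus attain the order of the best identical step-size. The resulting number of active agents is optimal in order on tori of dimension at least two.

Two questions remain open. We do not know whether $\kappa^{1/4}$ is the optimal count on the undirected ring. For non-reversible weights, our bound matches identical step-sizes on the directed ring, but we have not shown that it does so on every graph. The constants in our bounds are not optimized, and we have not estimated the transient during which FROST learns the Perron vector.
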